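\documentclass[10pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{times}
\usepackage[T1]{fontenc}

\newcommand{\bR}{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A short proof of recursive feasibility and constraint satisfaction for an adaptive predictive controller of linear time varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
This note gives a short proof of the main theorem of Tanaskovic, Fagiano and Gligorovski \cite[Theorem 4.1]{TFG} on adaptive model predictive control. The theorem concerns a linear time varying plant whose input may be held constant, with known bounds on the disturbance, the noise, the parameters and their rate of change. It says that if the controller's quadratic program is feasible at time $0$, then it stays feasible and the closed loop respects the input and output constraints. The initial output $y(0)$, which the controller cannot affect, is necessarily excepted.

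The program enforces the output constraints through vectors of multipliers. We show that the multipliers found at one time step, padded with zeros, serve again at the next. Strong duality is then not needed, and the two lemmas of \cite{TFG} on parameter sets give way to one explicit formula and one telescoping sum.

\section{Problem Statement}\label{S:problem}
The setting is that of \cite{TFG}. The input $u(t)\in\bR^{n_u}$, the regressor $\varphi(t)\in\bR^m$, the output $y(t)\in\bR^{n_y}$ and its measurement $\tilde y(t)$ are related by
\begin{equation}\label{E:plant}
\begin{gathered}
\varphi(t+1)=F\varphi(t)+Gu(t),\\
y(t)=H(t)\varphi(t)+d(t),\qquad \tilde y(t)=y(t)+v(t).
\end{gathered}
\end{equation}
Here $F$, $G$, $\varphi(0)$ and $u(-1)$ are given. The matrix $H(t)$, with rows $H_j(t)^T$, and the signals $d$ and $v$ are unknown. We write $\Delta x(t)=x(t)-x(t-1)$ for any signal $x$, and compare vectors entry by entry. The following bounds are known, and hold for all $t$ and $j=1,\dots,n_y$.

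\begin{assumption}\label{A:noise}(Disturbance and noise)
$|d_j(t)|\le\epsilon_{d_j}$ and $|v_j(t)|\le\epsilon_{v_j}$.
\end{assumption}

\begin{assumption}\label{A:rate}(Parameter increments)
$\Delta H_j(t)$ lies in a polytope $\mathcal D_j$.
\end{assumption}

\begin{assumption}\label{A:prior}(Parameter values)
$H(t)$ lies in the polytope $\Omega$ given by the inequalities $A_{j0}H_j\le b_{j0}$, $j=1,\dots,n_y$.
\end{assumption}

The controller has to track a reference $y_{\rm des}$ subject to
\begin{equation}\label{E:constraints}
C_uu(t)\le g_u,\qquad C_{\Delta u}\Delta u(t)\le g_{\Delta u},\qquad C_yy(t)\le g_y.
\end{equation}
As in \cite{TFG}, a zero input increment is admissible, that is, $g_{\Delta u}\ge0$.

\section{Adaptive control algorithm}
We recall the scheme of \cite{TFG}, which extends the time invariant scheme of \cite{TFSM14}. Each time step consists of updating a list of linear inequalities on $H$, solving a quadratic program built from that list, and applying the first input of the solution.

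\subsection{Recursive set membership identification}
We call each scalar inequality a \emph{row}, and those defining $\Omega$ the \emph{prior rows}. Let $L=M/2$, where the even number $M$ is the memory parameter of \cite{TFG}, and put
\[
\epsilon_j=\epsilon_{d_j}+\epsilon_{v_j},\qquad
\vartheta_j^{\pm}(s)=\max_{x\in\mathcal D_j}\ \pm\varphi(s)^Tx.
\]
In the notation of \cite{TFG}, $\vartheta_j^+=\overline\vartheta_j$ and $\vartheta_j^-=-\underline\vartheta_j$. For each output $j$, Algorithm \ref{Alg:id} stores the prior rows and one pair of rows for each recent measurement.

\begin{algorithm}[H]
\caption{Update of the rows for output $j$ \cite[Algorithm 2]{TFG}}\label{Alg:id}
At $t=0$ only the prior rows are stored. At each $t\ge1$:
\begin{itemize}
\item[1)] \emph{Relax} every stored pair $s$, by adding $\vartheta_j^\pm(s)$ to the right-hand side of its row with sign $\pm$;
\item[2)] Append \emph{pair $t$}, namely the two rows $\pm\varphi(t)^TH_j\le\pm\tilde y_j(t)+\epsilon_j$;
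\item[3)] If there are now more than $L$ pairs, delete the oldest.
\end{itemize}
\end{algorithm}

The nominal model $H_c(t)$ is a solution of the stored rows that is nearest to $H_c(t-1)$ in the entrywise $1$-norm, with $H_c(0)\in\Omega$. It enters only the cost.

\subsection{Finite horizon optimal control problem}
Fix a horizon $N\ge1$. At time $t$, a system of rows $A(k|t)h\le b(k|t)$ in the unknown $h=[H_1^T,\dots,H_{n_y}^T]^T$ is formed for each $k\in[t+1,t+N]$. We call it the \emph{system $(k|t)$}.

The terminal system $(t+N|t)$ has the prior rows only. For $k<t+N$, start from the rows stored at time $t$, which include $n=\min\{t,L\}$ pairs per output. Then, for $i=t,\dots,k-1$ and each output, relax every pair as in step 1), and delete the oldest pair, if any is left, whenever
\begin{equation}\label{E:delete}
n+i-t>W.
\end{equation}
The constant $W$ is either $L$ or $L-1$.

\begin{remark}
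The rule printed in \cite[(28)--(29)]{TFG} is $W=L$. The rule described there in words, and used in the proof of Lemma 4.2 there, is $W=L-1$. We treat both. Also, some index ranges in \cite{TFG} do not match the number of rows. We follow \cite[(16)]{TFG} in relaxing each pair by its own $\vartheta_j^\pm$, and we give each row one multiplier.
\end{remark}

The decision variables are the inputs $U=(u(t|t),\dots,u(t+N-1|t))$ and the multipliers $\Lambda=(\lambda_l(k|t))$. The inputs determine increments $\Delta u(k|t)$, starting from $u(t-1)$, and regressors $\varphi(k+1|t)=F\varphi(k|t)+Gu(k|t)$, starting from $\varphi(t|t)=\varphi(t)$. The input constraints are
\begin{equation}\label{E:input}
C_uu(k|t)\le g_u,\qquad C_{\Delta u}\Delta u(k|t)\le g_{\Delta u},\qquad k\in[t,t+N-1].
\end{equation}
Write the $l$-th output constraint as $c_l^Ty\le o_l$, let $\overline d_l=\sum_j|c_{lj}|\epsilon_{d_j}$, and let $c_l\otimes\varphi$ be the stack of the vectors $c_{lj}\varphi$. For every $l$ and every $k\in[t+1,t+N]$, the program requires
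\begin{equation}\label{E:dual}
\begin{gathered}
A(k|t)^T\lambda_l(k|t)=c_l\otimes\varphi(k|t),\\
b(k|t)^T\lambda_l(k|t)\le o_l-\overline d_l,\qquad \lambda_l(k|t)\ge0.
\end{gathered}
\end{equation}
The plan must also end in a steady state, as in \cite{FT}:
\begin{equation}\label{E:terminal}
\varphi(t+N|t)=F\varphi(t+N|t)+Gu(t+N-1|t).
\end{equation}
The program \cite[(34)]{TFG} is
\begin{equation}\label{E:FHOCP}
\min_{U,\Lambda}\ J(U)\quad\text{subject to \eqref{E:input}, \eqref{E:dual}, \eqref{E:terminal}},
\end{equation}
and the plant receives $u(t)=u(t|t)$. The cost $J$ is a sum of positive semidefinite quadratic forms in the inputs, their increments, and the predicted tracking errors $\tilde y(t)+H_c(t)(\varphi(k|t)-\varphi(t))-y_{\rm des}(k|t)$.

\section{Properties of the adaptive control algorithm}
The point of the proof is that a row depends on the time $s$ of its measurement and on the time $k$ to which it refers, but not on the time $t$ at which the plan is made. Nor does the time at which it expires depend on $t$. The lemma records this. It is proved in the Appendix, together with the theorem.

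\begin{lemma}\label{L:rows}
For $0\le t<k<t+N$, the system $(k|t)$ consists of the prior rows and the rows
\begin{equation}\label{E:row}
\pm\varphi(s)^TH_j\le\pm\tilde y_j(s)+\epsilon_j+(k-s)\vartheta_j^\pm(s),
\end{equation}
for $j=1,\dots,n_y$ and $\max\{1,k-W\}\le s\le t$.
\end{lemma}

\begin{theorem}[{\cite[Theorem 4.1]{TFG}}]\label{T:main}
Suppose that Assumptions \ref{A:noise}--\ref{A:prior} hold, that $g_{\Delta u}\ge0$, and that \eqref{E:FHOCP} is feasible at $t=0$. At each time step apply the first input of a minimizer of \eqref{E:FHOCP}, or of any other feasible point. Then, for every $t\ge0$, problem \eqref{E:FHOCP} is feasible and $u(t)$, $\Delta u(t)$ and $y(t+1)$ satisfy their constraints. In particular, if $C_yy(0)\le g_y$, then \eqref{E:constraints} holds for all $t\ge0$.
\end{theorem}

\begin{remark}
The statement in \cite{TFG} leaves the condition on $y(0)$ implicit. It cannot be dropped. Take a scalar plant with $F=0$, $G=1$, $H\equiv1$, $d=v=0$, $\epsilon_{d_1}=1/4$ and $\varphi(0)=u(-1)=1$, under the constraints $|u|\le1$, $|\Delta u|\le1$ and $y\le1/2$. Then $(U,\Lambda)=(0,0)$ is feasible at $t=0$, but $y(0)=1$.
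\end{remark}

\begin{remark}
The nominal model and a minimizer always exist under the hypotheses of the theorem. The pairs stored at time $t$ have the form \eqref{E:row} with $k=t$, so $H(t)$ solves the stored rows by \eqref{E:true} below and Assumption \ref{A:prior}. Hence $H_c(t)$ is defined. Moreover $J\ge0$, and a quadratic function that is bounded below on a nonempty polyhedron attains its minimum there \cite{FW}.
\end{remark}

\begin{remark}
The proof in \cite{TFG} passes from the multipliers to constraints that hold over polytopes of parameters. It shows by induction that the identified polytope contains the plant, and by a block matrix argument that the predicted polytopes are nested (Lemmas 4.1 and 4.2 there). It then recovers multipliers from its Lemma 3.1, which is quoted from \cite{TFSM14} and rests on strong duality for linear programs (see \cite[Lemma 4.1]{TFSM13}). Inclusion of parameter sets also underlies later proofs for related schemes, such as \cite[Proposition 1]{BZB}, \cite[Theorem 1]{BZTB} and \cite[Proposition 7]{LCK}. Here the multipliers are never given up, so no existence theorem is needed to get them back. The scheme of \cite{TFG} was later published in \cite{TFG18,TFG19}, whose full texts we have not compared.
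\end{remark}

\begin{remark}
The ingredients are known, and what we contribute is the shorter route through them. The shifted input sequence is standard \cite{MRRS} and is the one used in \cite{TFG}. The inequalities \eqref{E:row} are the slabs of \cite[(16)]{TFG}. That successive predictions share rows is observed in the proof of \cite[Lemma 4.2]{TFG}, where it serves to derive an inclusion of sets. Inequality \eqref{E:weak} is weak duality. Giving a zero multiplier to a newly added inequality is familiar from sensitivity analysis in linear programming \cite[Chapter 5]{BT}.
\end{remark}

The proof does not use the stability of the plant, the compactness of the input set or the condition $N\ge m$, all of which are assumed in \cite{TFG}. It also yields a complete feasible point $(U,\Lambda)$ for time $t+1$, obtained by copying entries before $\tilde y(t+1)$ is measured.

\section*{Appendix}

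\emph{Proof of Lemma \ref{L:rows}}. Pair $s$ is appended at time $s$, and is relaxed once in each of the $k-s$ steps, real or predicted, that lead to time $k$. This gives \eqref{E:row}. The pairs stored at time $t$ are $t-n+1,\dots,t$. The left-hand side of \eqref{E:delete} runs from $n\le W+1$ to $n+k-t-1$, so it exceeds $W$ exactly $\max\{0,n+k-t-1-W\}$ times. The oldest pairs go first, so the survivors are those $s\le t$ with
\[
s\ge\max\{t-n+1,\,k-W\}=\max\{1,\,t+1-L,\,k-W\}=\max\{1,\,k-W\},
\]
where the last equality uses $k\ge t+1$ and $W\le L$.\hfill$\blacksquare$

\bigskip\noindent
\emph{Proof of Theorem \ref{T:main}}. Let $(U,\Lambda)$ be feasible at time $t$, and apply $u(t)=u(t|t)$, so that $\varphi(t+1)=\varphi(t+1|t)$. By \eqref{E:input}, $u(t)$ and $\Delta u(t)$ are admissible. By induction on $t$, it suffices to show that $y(t+1)$ is admissible and that \eqref{E:FHOCP} is feasible at $t+1$.

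\smallskip
\emph{The next output.} For $s\le k$, equation \eqref{E:plant} and Assumptions \ref{A:noise} and \ref{A:rate} give
\begin{equation}\label{E:true}
\begin{aligned}
\pm\bigl(\varphi(s)^TH_j(k)-\tilde y_j(s)\bigr)
&=\mp\bigl(d_j(s)+v_j(s)\bigr)+\sum_{i=s+1}^{k}\pm\varphi(s)^T\Delta H_j(i)\\
&\le\epsilon_j+(k-s)\vartheta_j^\pm(s).
\end{aligned}
\end{equation}
So $H(k)$ satisfies every row \eqref{E:row}, and by Assumption \ref{A:prior} it satisfies the prior rows. In particular the stack $h$ of $H(t+1)$ solves the system $(t+1|t)$, which we abbreviate to $Ah\le b$. With $\lambda=\lambda_l(t+1|t)$, \eqref{E:dual} gives
\begin{equation}\label{E:weak}
c_l^Ty(t+1)=\lambda^TAh+c_l^Td(t+1)\le\lambda^Tb+\overline d_l\le o_l.
\end{equation}

\emph{The next feasible point.} Drop the first input of $U$ and repeat the last. The only new increment is zero, so \eqref{E:input} holds at $t+1$. By \eqref{E:terminal} the last regressor repeats as well. Hence \eqref{E:terminal} holds at $t+1$, and for $k\in[t+2,t+N+1]$,
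\[
\varphi(k|t+1)=\varphi(k'|t),\qquad\text{where } k'=\min\{k,t+N\}.
\]
Every row of the system $(k'|t)$ is a row of the system $(k|t+1)$. For $k<t+N$ this is read off from Lemma \ref{L:rows}, and otherwise $(k'|t)$ has only the prior rows. Let $\lambda_l(k|t+1)$ equal $\lambda_l(k'|t)$ on these rows and zero on the others. This vector is nonnegative and leaves both $A^T\lambda$ and $b^T\lambda$ unchanged, so \eqref{E:dual} holds at $t+1$.\hfill$\blacksquare$

\end{document}
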